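\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newcommand{\mi}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\hat{\sigma}^2}
\newcommand{\hth}{\hat{\theta}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{An elementary consistency proof for counting periodicities in functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sagawa, Liu and Patilea select the number of periodic components of a functional time series by a BIC-type criterion, and state that the selection is consistent. We give a self-contained proof in which an orthogonality identity and a convexity inequality replace their asymptotic expansion of the prediction error. Taken literally, their statement is false. We add four conditions and show by counterexamples that none can be deleted. The corrected theorem holds for every penalty factor $\kappa>2$ and for autoregressive orders up to $o(N^{1/4})$, where $N$ is the sample size.
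\end{abstract}

\section{Introduction}

A functional time series is a sequence of random curves, such as a temperature record cut into months; see \citet{bosq} for the general theory. Such series often contain cycles. \citet{hkn} test whether a cycle is present, and \citet{slp}, hereafter SLP, estimate how many there are. The SLP procedure removes one frequency at a time and fits an autoregression to the first principal component of the residuals. It stops when a penalized prediction error no longer decreases.

In this paper, we give a simpler proof of their main result, Theorem 3.4, on the consistency of this procedure. The obstacle is that an autoregression of high order $h$ predicts a sinusoid almost perfectly, so removing a true frequency gains little. SLP measure the gain by expanding the prediction error up to $o(h^{-1})$. They combine this with iterated-logarithm rates for the estimated coefficients and frequencies. We need neither the expansion nor those rates. The penalty is only of order $N^{-1}\log N$, so a gain of order $h^{-2}$ is enough, and one explicit competing filter supplies it.

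For scalar series, information criteria for this problem were studied by \citet{quinn}, \citet{wang} and \citet{kh}. The last paper, which approximates the noise by an autoregression, is the closest precursor of SLP. (Our comparison of proofs is with the main text of SLP. We have not examined their supplement or the proofs of Kavalieris and Hannan.) It is well known that the penalty must dominate the maximum of the periodogram; see also \citet{kf} and \citet{nk}. Our convexity inequality is a quantitative form of the classical fact that an optimal prediction filter has no zero on the unit circle \citep{pk,vtk}. The three auxiliary lemmas follow known methods, those of \citet{brillinger}, of \citet{walker} and \citet{hannan}, and of \citet{baxter}. We prove them in full.

Our contribution has three parts. First, one identity handles both underestimation and overestimation. The only outside results in the consistency proof are Bernstein's inequality and the Wiener--L\'evy theorem. Second, the proof covers data-selected orders throughout the range $o(N^{1/4})$ that SLP mention, and it yields the exact threshold for the penalty factor. Third, we correct the statement, which cannot be proved as printed. The following conditions are missing from it:
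\begin{enumerate}
\item[(a)] the signal is not orthogonal to the first principal direction;
\item[(b)] the frequency search can come close enough to the true frequencies;
\item[(c)] the penalty factor exceeds $2$;
\item[(d)] the first principal component of the noise has a positive spectral density.
\end{enumerate}
Versions of (a) and (b) are used tacitly in the proof of SLP. Condition (d) can be dropped if the penalty factor is allowed to grow (Remark \ref{rem:zero}).

Section \ref{sec2} sets up the model and the frequency estimates. Section \ref{sec3} presents the criterion, the two key lemmas and the theorem. Section \ref{sec4} gives the counterexamples, and Section \ref{sec5} concludes. The theorem is proved in Appendix \ref{appA} and the lemmas in Appendix \ref{appB}.

\section{The trigonometric regression model}\label{sec2}

Let $\{X_t;\,t\in\Z\}$ be a zero-mean stationary process in $L^2([0,1])$, not identically zero. We observe
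\[
Y_t=\mu+\sum_{k=1}^{r_0}(\alpha_k\cos t\theta_k+\beta_k\sin t\theta_k)\,\omega+X_t,\qquad t=1,\dots,N.
\]
The functions $\mu,\omega$, the pairs $(\alpha_k,\beta_k)\ne(0,0)$ and the distinct frequencies $\theta_k\in(0,\pi)$ are fixed. Fix $p$, and let $\bY_t,\bm\mu,\bm\omega,\bX_t\in\mathbb{R}^p$ be the scores on the first $p$ principal component functions of $X_0$. Let $\bm\nu$ be a leading unit eigenvector of the covariance matrix of $\bX_0$, and put
\[
y_t=\bm\nu^\top\bY_t,\qquad x_t=\bm\nu^\top\bX_t,\qquad
\gamma(l)=\mathbb{E}x_0x_l,\qquad f(\theta)=\sum_{l\in\Z}\gamma(l)e^{-\mi l\theta}.
\]
Thus $f$ is $2\pi$ times the spectral density of $x$.

\begin{asp}[Identifiability]\label{a:id}
$\bm\nu^\top\bm\omega\ne0$.
\end{asp}

\begin{asp}[Cumulants]\label{a:cum}
The series $\sum_k\mathcal{C}_kz^k/k!$ has a positive radius of convergence, where
\[
\mathcal{C}_k=\max_{j_1,\dots,j_k\le p}\ \sum_{t_2,\dots,t_k}
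\bigl|\mathrm{cum}(X_0^{(j_1)},X_{t_2}^{(j_2)},\dots,X_{t_k}^{(j_k)})\bigr|
\]
and $X_t^{(j)}$ is the $j$th coordinate of $\bX_t$.
\end{asp}

Assumption \ref{a:id} is condition (a); SLP ask only that $\bm\omega\neq\bm0$. Assumption \ref{a:cum} is their dependence condition, unchanged. It makes $\gamma$ summable and $f$ continuous.

For scalar sequences, and likewise for vector sequences, write
\[
\inp{u}{v}=\sum_{t=1}^Nu_t\bar v_t,\qquad \norm{v}^2=\inp{v}{v},\qquad
d_v(\theta)=N^{-1/2}\sum_{t=1}^Nv_te^{-\mi t\theta}.
\]
Note that $|d_v|\le\norm{v}$. Bernstein's inequality \citep{zygmund} states that $\sup|d_v'|\le N\sup|d_v|$. Let $F_N=\{2\pi j/N:1\le j\le N/2\}$ be the Fourier grid. The letters $c,C$ denote positive constants that may change from line to line. Bounds on random quantities are understood to hold with probability tending to one.

\begin{lem}\label{l:noise}
Under Assumption \ref{a:cum}, the following hold.
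\begin{enumerate}
\item[(i)] $|d_x(\theta)|^2\le\{f(\theta)+o_p(1)\}\log N$ uniformly in $\theta$, and $\sup|d_{\bX}|^2=O_p(\log N)$.
\item[(ii)] For fixed $\theta$ and $L$, $d_{\bX}'(\theta)=O_p(N)$ and $\sup_{|\delta|\le L/N}|d_{\bX}(\theta+\delta)|=O_p(1)$.
\item[(iii)] $\max_{F_N}|d_x|\to\infty$ in probability.
\end{enumerate}
\end{lem}

The frequencies are estimated recursively. Let $V_r$ be the space of sequences on $\Z$ spanned by $1$ and by $\cos t\hth_k,\sin t\hth_k$ for $k\le r$. Let $P_r$ be the least squares projection on $V_r$ over $t=1,\dots,N$, and define
\begin{equation}\label{eq:freq}
\bU_r=\bY-P_r\bY,\qquad u_r=y-P_ry,\qquad
\hth_{r+1}\in\arg\max_{\theta\in\Theta_N}|d_{\bU_r}(\theta)|^2 .
\end{equation}
This is the recursion (2.5) of SLP, read as acting on the residuals of the current fit.

\begin{asp}[Search set]\label{a:grid}
The set $\Theta_N$ is closed, $F_N\subset\Theta_N\subset[0,\pi]$, and $\mathrm{dist}(\theta_k,\Theta_N)=O(N^{-3/2})$ for $k\le r_0$.
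\end{asp}

This is condition (b). It holds for $[0,\pi]$ and for any refinement of $F_N$ with mesh $O(N^{-3/2})$. SLP take $\Theta_N=F_N$. That choice is covered along sample sizes for which $F_N$ contains the true frequencies, as in their main simulation.

Let $G_r$ be the Gram matrix of the sequences $N^{-1/2}e^{\mi t\xi}$ with $\xi=0,\pm\hth_1,\dots,\pm\hth_r$. If $G_r\to_pI$, then, uniformly in $v$ and in $g\in V_r$,
\begin{equation}\label{eq:gram}
\norm{P_rv}^2=\{1+o_p(1)\}\sum_\xi|d_v(\xi)|^2,\qquad
\sup_{t\in\Z}|g_t|\le CN^{-1/2}\norm{g}.
\end{equation}
Finally, let $m_r=\norm{u_{r-1}-u_r}^2/N$ be the variance removed at step $r$.

\begin{lem}\label{l:freq}
Under Assumptions \ref{a:id}, \ref{a:cum} and \ref{a:grid}, the following hold.
\begin{enumerate}
\item[(i)] In some order, $\hth_1,\dots,\hth_{r_0}$ are within $O_p(N^{-3/2})$ of $\theta_1,\dots,\theta_{r_0}$. Moreover, $\norm{u_{r_0}-x}=O_p(1)$, and $m_r\ge c$ for $1\le r\le r_0$.
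\item[(ii)] $G_{r_0+1}\to_pI$ and $Nm_{r_0+1}\le\{2f(\hth_{r_0+1})+o_p(1)\}\log N$.
\end{enumerate}
\end{lem}

\section{Selection of the number of periodicities}\label{sec3}

We identify a filter with a polynomial $b(z)=\sum_jb_jz^j$, possibly complex, and write $|b|_2^2=\sum_j|b_j|^2$. With the sample autocovariances $\hat\gamma_r(l)=N^{-1}\sum_{t=1}^{N-|l|}u_{r,t}u_{r,t+|l|}$, define the nonnegative forms
\[
Q_r(b)=\sum_{j,k}b_j\bar b_k\hat\gamma_r(j-k),\qquad
Q(b)=\sum_{j,k}b_j\bar b_k\gamma(j-k)=\frac1{2\pi}\int_{-\pi}^{\pi}|b(e^{\mi\theta})|^2f(\theta)\,d\theta .
\]
SLP analyse the autoregressive fit through sample autocovariances, and we accordingly take it to be the Yule--Walker fit. Its prediction error is
\[
\hs_r(h)=\min\{Q_r(a):\deg a\le h,\ a(0)=1\}.
\]
The minimum is attained at a real $a$, since $Q_r(a+\mi b)=Q_r(a)+Q_r(b)$ for real $a,b$. Let $\sigma^2(h)$ be the corresponding minimum of $Q$, and $\eta_h$ its unique minimizer. The criterion is
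\[
\varphi(r,h)=\log\hs_r(h)+(\kappa r+h)\frac{\log N}{N}.
\]

\begin{asp}[Orders]\label{a:h}
The order $h$ ranges over a subset of $\{0,\dots,H\}$ that contains $H$, where $H=H_N\to\infty$ and $H=o(N^{1/4})$.
\end{asp}

This covers both the search over $h\le H$ in Algorithm 1 of SLP and the single sequence $h_N=O(\log N/\log\log N)$ of their Assumption 3.2. Let $\hat h_r$ minimize $\varphi(r,\cdot)$. The output of their algorithm is
\[
\hat r=\min\{r\ge0:\varphi(r+1,\hat h_{r+1})\ge\varphi(r,\hat h_r)\}.
\]

The first key lemma says that fitting a frequency, whether true or spurious, removes a spectral line of mass $m_r$. Put $\zeta_r=e^{\mi\hth_r}$.

\begin{lem}\label{l:line}
If $r\ge1$ and $G_r\to_pI$, then, uniformly over $\deg b\le H$,
\[
Q_{r-1}(b)=Q_r(b)+m_r\frac{|b(\zeta_r)|^2+|b(\bar\zeta_r)|^2}{2}
+O_p\Bigl(\frac{H^2\sqrt{m_r}}{N}\Bigr)|b|_2^2 .
\]
\end{lem}

The second says that a filter cannot be nearly optimal and also nearly vanish at a point of the unit circle. It is deterministic.

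\begin{lem}\label{l:gap}
Let $\deg a\le h$, $a(0)=1$ and $|\zeta|=1$, and let $q$ be the polynomial $\{a(z)-a(\zeta)\}/(1-\bar\zeta z)$. Then, for $0\le\eps\le1$,
\[
\{Q_r(a)-\hs_r(h)\}+2Q_r(1)|a(\zeta)|^2\ \ge\ \eps Q_r(a)-2\eps^2Q_r(q).
\]
\end{lem}

We also use the classical fact that good predictors whiten the noise.

\begin{lem}\label{l:white}
If $\gamma$ is summable and $f>0$ everywhere, then $\sigma^2(h)$ decreases to some $\sigma^2>0$. Along any sequence of orders with $\sigma^2(h)\to\sigma^2$, we have $f(\theta)|\eta_h(e^{\mi\theta})|^2\to\sigma^2$ uniformly in $\theta$.
\end{lem}

The main result is the corrected form of Theorem 3.4 of SLP.

\begin{thm}\label{thm}
Let Assumptions \ref{a:id}, \ref{a:cum}, \ref{a:grid} and \ref{a:h} hold, and let $f>0$ everywhere. Then $\mathbb{P}(\hat r=r_0)\to1$ for every constant $\kappa>2$. The same is true for $\kappa=\kappa_N$ if $\liminf\kappa_N>2$ and $\kappa_NH^2\log N=o(N)$.
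\end{thm}

\begin{rem}\label{rem:zero}
Suppose that $H=o(\log N)$, as under Assumption 3.2 of SLP, and that $\kappa_N=N^\tau$ with $0<\tau<1$. Then the conclusion holds without assuming $f>0$. This is proved at the end of Appendix \ref{appA}.
\end{rem}

\section{Counterexamples}\label{sec4}

Each example below satisfies the hypotheses printed in SLP and violates exactly one of (a)--(d). The noise is Gaussian and lies in the span of $p$ fixed orthonormal functions, and $\kappa$ is constant. Except in Section \ref{ex:small}, $\kappa>2$ is arbitrary.

It suffices to show that $\limsup_N\mathbb{P}(\hat r\ne r_0)\ge1/3$ for infinitely many fixed values of $H$. A diagonal argument then gives inconsistency for a sequence $H_N\to\infty$ that grows as slowly as we wish. So let $H$ be fixed.

Suppose that $G_1\to_pI$ and that $\norm{u_r-x}^2=O_p(\log N)$ for $r=0,1$. As in Step 1 of Appendix \ref{appA}, $Q_0$ and $Q_1$ are then within $O_p(\sqrt{\log N/N})$ of $Q$. Their minimizers are therefore within the same order of $\eta_h$. Lemma \ref{l:line}, evaluated at these two minimizers, bounds $\hs_0(h)-\hs_1(h)$ from both sides and gives
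\begin{equation}\label{eq:fixed}
N\{\varphi(0,h)-\varphi(1,h)\}=Nm_1\frac{|\eta_h(\zeta_1)|^2}{\sigma^2(h)}-\kappa\log N+o_p(1),\qquad h\le H.
\end{equation}

\subsection{An orthogonal signal}
Let $p=2$, $r_0=1$, $\bm\omega=(0,1)^\top$ and $\Theta_N=[0,\pi]$, and let the $\bX_t$ be independent $N(\bm0,\mathrm{diag}(2,1))$. Except for the lower bound on $m_r$, the proof of Lemma \ref{l:freq} uses only $\bm\omega\ne\bm0$. Hence $u_1$, like $u_0=x-P_0x$, is within $O_p(1)$ of $x$. Thus $Nm_1=O_p(1)$, and \eqref{eq:fixed} gives $\mathbb{P}(\hat r=0)\to1$.

\subsection{The Fourier grid}
Let $p=1$, $\Theta_N=F_N$ and $y_t=\cos(\pi t/2)+x_t$, with independent $N(0,1)$ noise. For $N\equiv2\pmod4$, the grid points are $\pi/2+j\pi/N$ with $j$ odd. At these points $|d_{u_0}|^2/N=(\pi j)^{-2}+o_p(1)$ uniformly. Fitting a Fourier frequency leaves the other ordinates unchanged. So the first two steps select $j=\pm1$, with $G_2=I$ and $m_1,m_2\to_p2/\pi^2$. By Lemma \ref{l:line}, for real $a$ and $r=0,1,2$,
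\[
Q_r(a)\to_p|a|_2^2+\tau_r|a(\mi)|^2,\qquad \tau_r=\tfrac12-2r/\pi^2>0 .
\]
Hence $\hs_r(h)\to_p1+\tau_r/(1+\tau_r\lfloor h/2\rfloor)$, which strictly decreases in $r$. Along these $N$ we get $\mathbb{P}(\hat r\ge2)\to1$, although $r_0=1$.

\subsection{A small penalty}\label{ex:small}
Let $\kappa\le2$, $p=1$, $r_0=0$ and $\Theta_N=F_N$, with independent $N(0,1)$ noise. Then $\eta_h=1$ and $\sigma^2(h)=1$. With probability tending to one, $Nm_1/2$ is the maximum of $\lfloor(N-1)/2\rfloor$ independent standard exponential variables. By \eqref{eq:fixed}, $\liminf\mathbb{P}(\hat r\ge1)\ge1-e^{-1/2}>1/3$.

\subsection{A vanishing spectral density}
Let $p=1$, $r_0=0$, $\Theta_N=F_N$ and $f(\theta)=(1-|\cos\theta|/\eps)_+$, where $0<\eps<1/\kappa$. Then $\gamma(l)=O(l^{-2})$. Consider $\mathrm{Re}\,d_x$ at the Fourier frequencies within $1/\log N$ of $\pi/2$. By \eqref{eq:cov} below, these variables have variances $1/2+o(1)$ and covariances $o(1)$, uniformly. Increasing the correlations of standard Gaussian variables makes their maximum stochastically smaller \citep{slepian}. Comparison with equicorrelated variables therefore gives $\max_{F_N}|d_x|^2\ge\{1-o_p(1)\}\log N$. With Lemma \ref{l:noise}(i), this yields $\zeta_1\to_p\mi$ and $Nm_1/\log N\to_p2$.

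Put $\Lambda_h=|\eta_h(\mi)|^2/\sigma^2(h)$. The polynomials $z^h\eta_h(1/z)/\sigma(h)$ are orthonormal for $Q$, so $|b(\mi)|^2\le Q(b)\sum_{h\le4n}\Lambda_h$ whenever $\deg b\le4n$. With the Chebyshev polynomials $T_j$, take
\[
b(e^{\mi\theta})=e^{2\mi n\theta}\sum_{j=1}^n(-1)^jT_{2j}(\eps^{-1}\cos\theta).
\]
Then $|b(\mi)|=n$. Substituting $s=\eps^{-1}\cos\theta$ and using the orthogonality of the $T_j$ for the weight $(1-s^2)^{-1/2}$, we get $Q(b)\le\eps n/2$. Hence $\limsup_h2\Lambda_h\ge1/\eps>\kappa$.

Fix any of the infinitely many $H$ with $2\Lambda_H>\kappa$. With probability tending to one, $\sigma^2(\hat h_0)=\sigma^2(H)$, and so $\eta_{\hat h_0}=\eta_H$. Now \eqref{eq:fixed} at $h=\hat h_0$ gives $\mathbb{P}(\hat r\ge1)\to1$.

\section{Conclusion}\label{sec5}

Each step of the procedure removes one spectral line. Removing a true line lowers the logarithm of the prediction error by at least $cH^{-2}$. Removing the first spurious line lowers it by at most $\{2+o_p(1)\}N^{-1}\log N$. A penalty between these two amounts gives consistency. As in the theorem of SLP, the principal components here are the population ones. When $f$ has zeros, no single constant $\kappa$ works for all processes, and we leave open whether a constant depending on the process always does.

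\appendix
\section{Proof of Theorem \ref{thm}}\label{appA}

Let $\lambda$ be the least eigenvalue of $(\gamma(j-k))_{0\le j,k\le H}$, so that $\lambda\ge\min f>0$. We display $\lambda$ only for the sake of Remark \ref{rem:zero}. Put $\delta_N=H\sqrt{\log N/N}$. Note that $m_r$ and $Q_r(1)$, and hence $\hs_r(h)$, are at most $\norm{y}^2/N\le C$.

\medskip\noindent\emph{Step 1: the forms $Q_r$.}
For $r=r_0$ and $r=r_0+1$, Lemma \ref{l:freq} gives $\norm{u_r-x}^2=O_p(\log N)$. By Cauchy--Schwarz, the sample autocovariances of $u_r$ and $x$ differ by $O_p(\sqrt{\log N/N})$, uniformly in the lag. At lags up to $H$, those of $x$ have bias $O(H/N)$, and variance $O(1/N)$ because $\mathcal{C}_2,\mathcal{C}_4<\infty$. Thus $\sum_{|l|\le H}|\hat\gamma_r(l)-\gamma(l)|=O_p(\delta_N)$. Using Lemma \ref{l:line} for smaller $r$, we obtain, uniformly for $r\le r_0+1$ and $\deg b\le H$,
\begin{equation}\label{eq:forms}
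Q_r(b)=Q(b)+\sum_{r<k\le r_0}m_k\frac{|b(\zeta_k)|^2+|b(\bar\zeta_k)|^2}{2}+O_p(\delta_N)|b|_2^2\ \ge\ \frac\lambda2|b|_2^2 .
\end{equation}

\noindent\emph{Step 2: the algorithm does not stop before $r_0$.}
Let $1\le r\le r_0$ and $h=\hat h_{r-1}$. Let the real filter $a$ attain $\hs_{r-1}(h)$, and define $q$ as in Lemma \ref{l:gap} with $\zeta=\zeta_r$. Its coefficients are $q_j=-\sum_{k>j}a_k\zeta_r^{k-j}$ for $0\le j<h$, so $|q|_2\le H|a|_2$. The points $\zeta_k,\bar\zeta_k$ with $r<k\le r_0$ stay away from $\zeta_r$, so $|q(z)|\le C\sqrt H|a|_2$ at these points by the definition of $q$. Hence \eqref{eq:forms} gives $Q_r(q)\le CH^2|a|_2^2$.

Since $m_r\ge c$ and $Q_r(1)\le C$, Lemmas \ref{l:line} and \ref{l:gap} yield
\begin{align*}
\hs_{r-1}(h)-\hs_r(h)
&=\{Q_r(a)-\hs_r(h)\}+m_r|a(\zeta_r)|^2+O_p(H^2/N)|a|_2^2\\
&\ge\{c\eps\lambda-C\eps^2H^2-O_p(H^2/N)\}\,|a|_2^2 .
\end{align*}
Take $\eps$ to be a small constant times $\lambda/H^2$. The last error term is negligible because $H^4/N=o(\lambda^2)$. As $|a|_2\ge1$ and $\hs_{r-1}(h)\le C$, we get
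\begin{equation}\label{eq:under}
\log\hs_{r-1}(h)-\log\hs_r(h)\ge c\lambda^2/H^2 .
\end{equation}
This exceeds $\kappa N^{-1}\log N$, so $\varphi(r,\hat h_r)\le\varphi(r,h)<\varphi(r-1,\hat h_{r-1})$.

\medskip\noindent\emph{Step 3: the algorithm stops at $r_0$.}
Let $r=r_0+1$ and $h=\hat h_r$, and let the real filter $a$ attain $\hs_r(h)$. Since $\hs_{r_0}(h)\le Q_{r_0}(a)$, Lemma \ref{l:line} and \eqref{eq:forms} give
\begin{equation}\label{eq:over}
\log\hs_{r_0}(h)-\log\hs_r(h)\le m_r\frac{|a(\zeta_r)|^2}{Q_r(a)}+O_p\Bigl(\frac{H^2\sqrt{m_r}}{N\lambda}\Bigr).
\end{equation}

We claim that $f(\hth_r)|a(\zeta_r)|^2/Q_r(a)\to_p1$. By \eqref{eq:forms}, $\hs_r(k)/\sigma^2(k)\to_p1$ uniformly in $k\le H$. So $\varphi(r,h)\le\varphi(r,H)$ forces both $\sigma^2(h)$ and $Q_r(a)$ to tend to $\sigma^2$ in probability. By Lemma \ref{l:white}, it remains to show that $b=a-\eta_h$ tends to zero uniformly on the unit circle. In terms of the associated bilinear forms, the normal equations give $Q(\eta_h,b)=Q_r(a,b)=0$. Therefore
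\[
\lambda|b|_2^2\le Q(b)=Q(a,b)-Q_r(a,b)=O_p(\delta_N)|a|_2|b|_2 .
\]
Since $|a|_2\le C$ by \eqref{eq:forms}, we have $\sup_{|z|=1}|b(z)|=O_p(\sqrt H\delta_N)=o_p(1)$. This proves the claim.

By Lemma \ref{l:freq}(ii), the right side of \eqref{eq:over} is now at most $\{2+o_p(1)\}N^{-1}\log N$, which is less than $\kappa N^{-1}\log N$. Hence $\varphi(r_0,\hat h_{r_0})\le\varphi(r_0,h)<\varphi(r_0+1,\hat h_{r_0+1})$, and $\hat r=r_0$. \qed

\begin{proof}[Proof of Remark \ref{rem:zero}]
We have $f\ge c$ on some interval of length $2\ell\le2$. For $\theta$ in its left half, put $z_k=e^{\mi(\theta+k\ell/H)}$, $0\le k\le H$. Then
\[
\prod_{j\ne k}|z_k-z_j|\ge\Bigl(\frac{\ell}{2H}\Bigr)^Hk!\,(H-k)!\ge\Bigl(\frac{\ell}{4e}\Bigr)^H .
\]
Lagrange interpolation gives $|b|_2^2\le e^{CH}\sum_k|b(z_k)|^2$ for $\deg b\le H$. Integrating over $\theta$ shows that $\lambda\ge e^{-CH}=N^{-o(1)}$. So $\delta_N=o(\lambda)$ and $H^4/N=o(\lambda^2)$ still hold, and \eqref{eq:forms}--\eqref{eq:over} remain valid. The bound in \eqref{eq:under} is $N^{-o(1)}$. The bound in \eqref{eq:over} is $O_p(N^{-1+o(1)})$, because $|a(\zeta_r)|^2/Q_r(a)\le2(H+1)/\lambda$. The penalty $N^{\tau-1}\log N$ lies between them.
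\end{proof}

\section{Proofs of the lemmas}\label{appB}

\subsection{The two key lemmas}

\begin{proof}[Proof of Lemma \ref{l:line}]
Fix $0\le l\le H$, and let $(Sv)_t=(v_{t+l}+v_{t-l})/2$. Let $v^\circ$ equal $v$ on $\{1,\dots,N\}$ and $0$ elsewhere. Put $w=u_{r-1}+u_r$ and $g=P_ry-P_{r-1}y\in V_r$, so that $g=u_{r-1}-u_r$ on $\{1,\dots,N\}$. The form $\inp{u}{Sv^\circ}$ is symmetric, so
\[
N\{\hat\gamma_{r-1}(l)-\hat\gamma_r(l)\}=\inp{w}{Sg^\circ}.
\]
The operator $S$ multiplies a sinusoid of frequency $\theta$ by $\cos l\theta$. Hence $Sg-\cos(l\hth_r)g$ lies in $V_{r-1}$, which is orthogonal to $w$. Since $w=g+2u_r$ and $u_r\perp g$, we have exactly
\[
\inp{w}{Sg}=\cos(l\hth_r)\inp{w}{g}=Nm_r\cos(l\hth_r).
\]
On $\{1,\dots,N\}$, the sequences $Sg$ and $Sg^\circ$ differ only in the first and last $H$ places. There they differ by at most $C\sqrt{m_r}$, by \eqref{eq:gram}. Also by \eqref{eq:gram}, $|w_t|\le2|y_t|+CN^{-1/2}\norm{y}$, so the sum of $|w_t|$ over these places is $O_p(H)$. Thus, uniformly in $|l|\le H$,
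\[
\hat\gamma_{r-1}(l)-\hat\gamma_r(l)=m_r\cos(l\hth_r)+O_p(H\sqrt{m_r}/N).
\]
Set $l=j-k$, multiply by $b_j\bar b_k$ and sum, using $(\sum_j|b_j|)^2\le(H+1)|b|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gap}]
The filter $\tilde a=a+\bar\zeta zq=q+a(\zeta)$ has degree at most $h$ and constant term $1$. Also $Q_r(\tilde a-a)=Q_r(q)$, because $Q_r$ is a Toeplitz form. Hence
\[
\hs_r(h)\le Q_r\bigl((1-\eps)a+\eps\tilde a\bigr)=(1-\eps)Q_r(a)+\eps Q_r(\tilde a)-\eps(1-\eps)Q_r(q).
\]
Put $A=|a(\zeta)|Q_r(1)^{1/2}$ and $B=Q_r(q)^{1/2}$. Then $Q_r(\tilde a)\le(A+B)^2$. So the last two terms total at most $\eps A^2+2\eps AB+\eps^2B^2\le2A^2+2\eps^2B^2$.
\end{proof}

\subsection{The auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{l:noise}]
We use the cumulant method of \citet[Chapter 4]{brillinger}. For a real sequence $v$, the $k$th cumulant of $\inp{v}{x}$ is at most $Np^{k/2}\mathcal{C}_k\max_t|v_t|^k$ in modulus. For small $\max_t|v_t|$, the cumulant series, and with it the moment series, converges absolutely. Therefore
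\begin{equation}\label{eq:mgf}
\log\mathbb{E}e^{\inp{v}{x}}=\tfrac12\mathrm{Var}\inp{v}{x}+O(N\max_t|v_t|^3).
\end{equation}
If $v_t=\cos(t\theta+\phi)$, then $\sum_{s\in\Z}\gamma(t-s)v_s=f(\theta)v_t$. Restricting to $1\le s\le N$ causes a total error, over $1\le t\le N$, of at most $\sum_l\min(|l|,N)|\gamma(l)|=o(N)$. So, uniformly in $\theta,\phi$ and in real $\tilde v$ with $|\tilde v_t|\le1$,
\begin{equation}\label{eq:cov}
\mathrm{Cov}(\inp{v}{x},\inp{\tilde v}{x})=f(\theta)\inp{v}{\tilde v}+o(N).
\end{equation}

(i) Fix $\eps>0$ and put $\tau=f(\theta)+\eps$. Markov's inequality and \eqref{eq:mgf}, applied to $2v\sqrt{\log N/(\tau N)}$, give
\[
\mathbb{P}\bigl(\inp{v}{x}>\sqrt{\tau N\log N}\bigr)\le N^{-2+2f(\theta)\norm{v}^2/(\tau N)+o(1)} .
\]
Here $\sup_\theta f/\tau<1$ and $\norm{v}^2\le\min(N,\,N/2+1/|\sin\theta|)$. So the bound is always at most $N^{-c}$, and it is at most $N^{-1-c}$ when $|\sin\theta|\ge N^{-1}\log N$.

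Let $\theta$ and $\phi$ run over the multiples in $[0,2\pi]$ of $1/(N\log N)$ and $1/\log N$, respectively. There are $O(N\log^2N)$ pairs, of which $O(\log^3N)$ have $|\sin\theta|<N^{-1}\log N$. By the union bound, $\mathrm{Re}\{e^{-\mi\phi}d_x(\theta)\}\le\sqrt{\tau\log N}$ for all pairs. Bernstein's inequality and the continuity of $f$ then give, for every $\theta$,
\[
|d_x(\theta)|\le\sqrt{\{f(\theta)+2\eps\}\log N}+2\sup|d_x|/\log N .
\]
Taking suprema shows that the last term is $o_p(1)$. The same argument applies to each coordinate of $\bX$.

(ii) Summability of the autocovariances gives $\mathbb{E}|d_{\bX}(\theta)|^2\le C$ and $\mathbb{E}|d_{\bX}'(\theta)|^2\le CN^2$ for all $\theta$. The supremum is at most $|d_{\bX}(\theta)|+\int_{|\delta|\le L/N}|d_{\bX}'(\theta+\delta)|\,d\delta$, which has bounded mean.

(iii) Take $J$ distinct Fourier frequencies tending to a point $\xi\in(0,\pi)$ with $f(\xi)>0$. By \eqref{eq:mgf} and \eqref{eq:cov}, the values of $\mathrm{Re}\,d_x$ at these frequencies converge in law to $J$ independent $N(0,f(\xi)/2)$ variables. Now let $J\to\infty$.
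\end{proof}

\begin{proof}[Proof of Lemma \ref{l:freq}]
We adapt the Taylor argument of \citet{walker} and \citet{hannan}. Write the $k$th sinusoid as $\bm s_{k,t}=2\,\mathrm{Re}(\bm c_ke^{\mi t\theta_k})$, where $\bm c_k=(\alpha_k-\mi\beta_k)\bm\omega/2\ne\bm0$. Put $\Delta(\delta)=N^{-1}\sum_{t=1}^Ne^{-\mi t\delta}$, so that $|\Delta(\delta)|=|\sin(N\delta/2)|/|N\sin(\delta/2)|$. For $\delta$ bounded away from $2\pi\Z$, we have $\Delta^{(j)}(\delta)=O(N^{j-1})$.

(i) Suppose inductively that $\hth_1,\dots,\hth_r$ are within $O_p(N^{-3/2})$ of $r$ distinct true frequencies. Let $K$ index the remaining ones. There are only finitely many labellings, so their randomness does not affect the bounds below. We have $G_r\to_pI$ and
\begin{equation}\label{eq:res}
\bU_r=\sum_{k\in K}\bm s_k+\bX+\bm E_r,\qquad \norm{\bm E_r}=O_p(1).
\end{equation}
Indeed, $\bm E_r=(I-P_r)\sum_{k\notin K}\bm s_k-P_r(\sum_{k\in K}\bm s_k+\bX)$. For $k\notin K$, replacing $\theta_k$ by its estimate changes $\bm s_k$ by $O_p(1)$ in norm and puts its coordinates in $V_r$. This bounds the first term. The second is $O_p(1)$ by \eqref{eq:gram} and Lemma \ref{l:noise}(ii).

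Let $r<r_0$ and $D=N^{-1/2}d_{\bU_r}$. By \eqref{eq:res} and Lemma \ref{l:noise}(i), uniformly on $[0,\pi]$,
\[
D(\theta)=\sum_{k\in K}\bm c_k\Delta(\theta-\theta_k)+o_p(1).
\]
At each $\theta$, all summands except the one with the nearest $\theta_k$ are $O(1/N)$. Also $|\Delta(\delta)|\le1-c$ for $1/N\le|\delta|\le\pi$. So Assumption \ref{a:grid} forces $|\hth_{r+1}-\theta_k|\le1/N$ for some $k\in K$.

For $|\delta|\le1/N$, write $D(\theta_k+\delta)=\bm c_k\Delta(\delta)+R(\delta)$ and $M(\delta)=|D(\theta_k+\delta)|^2$. Lemma \ref{l:noise} and Bernstein's inequality give $R(0)=O_p(N^{-1/2})$, $R'(0)=O_p(N^{1/2})$, and $R^{(j)}=o_p(N^j)$ uniformly for $j=0,1,2$. The function $|\Delta(\delta)|^2=N^{-2}\sum_{s,t}\cos\{(s-t)\delta\}$ is even, and its second derivative lies in $[-N^2,-cN^2]$ on this interval. Hence
\[
M'(0)=O_p(N^{1/2}),\qquad -CN^2\le M''\le-cN^2 .
\]
At the point of $\Theta_N$ nearest to $\theta_k$, we thus have $M\ge M(0)-O_p(1/N)$. The maximizer $\delta=\hth_{r+1}-\theta_k$ therefore satisfies $cN^2\delta^2\le O_p(N^{1/2})|\delta|+O_p(1/N)$. So $\delta=O_p(N^{-3/2})$, which completes the induction.

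By \eqref{eq:res}, $\norm{u_{r_0}-x}=O_p(1)$. For $1\le r\le r_0$, the difference $u_{r-1}-u_r$ is within $O_p(1)$ of some $\bm\nu^\top\bm s_k$. Hence $m_r=2|\bm\nu^\top\bm c_k|^2+o_p(1)\ge c$ by Assumption \ref{a:id}.

(ii) Put $\hth=\hth_{r_0+1}$. By \eqref{eq:res}, $d_{\bU_{r_0}}=d_{\bX}+O_p(1)$ uniformly. Since $F_N\subset\Theta_N$, Lemma \ref{l:noise}(iii) gives $|d_{\bX}(\hth)|\to_p\infty$. Lemma \ref{l:noise}(ii) then gives $N|\hth-\xi|\to_p\infty$ for $\xi=0,\pi,\theta_1,\dots,\theta_{r_0}$. Hence $G_{r_0+1}\to_pI$. As $u_{r_0}\perp V_{r_0}$, \eqref{eq:gram} yields
\[
Nm_{r_0+1}=\norm{P_{r_0+1}u_{r_0}}^2=\{2+o_p(1)\}\,|d_x(\hth)+O_p(1)|^2 ,
\]
and Lemma \ref{l:noise}(i) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:white}]
The argument is that of \citet{baxter}. Let $|\cdot|_1$ be the sum of the moduli of the Fourier coefficients of a function of $z=e^{\mi\theta}$. The Wiener--L\'evy theorem \citep{zygmund} states in particular that $|f|_1<\infty$ and $f>0$ imply $|\log f|_1<\infty$. Splitting $\log f$ into negative, zero and positive powers gives $f=\sigma^2\psi\bar\psi$ with $\sigma^2>0$. Here $\psi$ and $\chi=1/\psi$ are absolutely summable power series with constant term $1$.

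By the normal equations, $\eta_h\psi\bar\psi=A+B$, where $A$ contains only powers $\le0$ and $B$ only powers $>h$. Multiply this by $\bar\chi$ and keep the powers $\le0$. Separately, multiply it by $\chi$ and keep the powers $>h$. We get
\[
1=\bar\chi A+[\bar\chi B]_{\le0},\qquad 0=[\chi A]_{>h}+\chi B .
\]
Only the coefficients $\chi_j$ with $j>h$ enter the brackets. With $\tau_h=|\psi|_1\sum_{j>h}|\chi_j|\to0$, it follows that $|A-\bar\psi|_1\le\tau_h|B|_1$ and $|B|_1\le\tau_h|A|_1$. So $A\to\bar\psi$ and $B\to0$ as $h\to\infty$, and $\eta_h\psi\to1$ uniformly. Thus $f|\eta_h|^2\to\sigma^2$ uniformly, and integration gives $\sigma^2(h)\to\sigma^2$.

Finally, consider any sequence of orders along which $\sigma^2(h)\to\sigma^2$. An order $h$ that occurs infinitely often has $\sigma^2(h)=\sigma^2$. By uniqueness, $\eta_k=\eta_h$ for all $k\ge h$, so $f|\eta_h|^2=\sigma^2$ identically. The other orders, if infinitely many, tend to infinity.
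\end{proof}

\begin{thebibliography}{99}
\bibitem[Baxter(1962)]{baxter}
Baxter, G. (1962). An asymptotic result for the finite predictor. \emph{Math. Scand.} 10, 137--144.

\bibitem[Bosq(2000)]{bosq}
Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

\bibitem[Brillinger(2001)]{brillinger}
Brillinger, D. R. (2001). \emph{Time Series: Data Analysis and Theory}. SIAM.

\bibitem[Hannan(1973)]{hannan}
Hannan, E. J. (1973). The estimation of frequency. \emph{J. Appl. Probab.} 10, 510--519.

\bibitem[H\"ormann et al.(2018)]{hkn}
H\"ormann, S., Kokoszka, P. and Nisol, G. (2018). Testing for periodicity in functional time series. \emph{Ann. Statist.} 46, 2960--2984.

\bibitem[Kavalieris and Hannan(1994)]{kh}
Kavalieris, L. and Hannan, E. J. (1994). Determining the number of terms in a trigonometric regression. \emph{J. Time Ser. Anal.} 15, 613--625.

\bibitem[Kliger and Francos(2008)]{kf}
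Kliger, M. and Francos, J. M. (2008). Strongly consistent model order selection for estimating 2-D sinusoids in colored noise. arXiv:0801.2790.

\bibitem[Nadler and Kontorovich(2011)]{nk}
Nadler, B. and Kontorovich, A. (2011). Model selection for sinusoids in noise: statistical analysis and a new penalty term. \emph{IEEE Trans. Signal Process.} 59, 1333--1345.

\bibitem[Pakula and Kay(1983)]{pk}
Pakula, L. and Kay, S. (1983). Simple proofs of the minimum phase property of the prediction error filter. \emph{IEEE Trans. Acoust. Speech Signal Process.} 31, 501.

\bibitem[Quinn(1989)]{quinn}
Quinn, B. G. (1989). Estimating the number of terms in a sinusoidal regression. \emph{J. Time Ser. Anal.} 10, 71--75.

\bibitem[Sagawa et al.(2026)]{slp}
Sagawa, R., Liu, Y. and Patilea, V. (2026). An information criterion for detecting periodicities in functional time series. arXiv:2603.21161.

\bibitem[Slepian(1962)]{slepian}
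Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.

\bibitem[Vaidyanathan et al.(1997)]{vtk}
Vaidyanathan, P. P., Tuqan, J. and Kirac, A. (1997). On the minimum phase property of prediction-error polynomials. \emph{IEEE Signal Process. Lett.} 4, 126--127.

\bibitem[Walker(1971)]{walker}
Walker, A. M. (1971). On the estimation of a harmonic component in a time series with stationary independent residuals. \emph{Biometrika} 58, 21--36.

\bibitem[Wang(1993)]{wang}
Wang, X. (1993). An AIC type estimator for the number of cosinusoids. \emph{J. Time Ser. Anal.} 14, 433--440.

\bibitem[Zygmund(2002)]{zygmund}
Zygmund, A. (2002). \emph{Trigonometric Series}, 3rd ed. Cambridge University Press.
\end{thebibliography}

\end{document}
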